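# When does inverse optimal transport track individual particles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex estimator of Mascherpa, Ringh, Taghvaei and Karlsson fits a Markov chain to aggregate counts, together with one transport plan per observation. We ask whether these plans follow the particles that produced the counts. For every chain, as observations accumulate, a move is followed if its probability is much larger than the mean occupancy of its destination, and lost if it is much smaller. In the second case, an oracle that knows the chain loses it too. The tracking error lies between absolute multiples of $\eta^9$ and $\eta\log(e/\eta)$ for an explicit crowding index $\eta$, and both exponents are optimal. For a dilute population on an unknown regular graph, the estimator attains an all-or-nothing threshold in the number of observations. For a crowded population on a graph with few short cycles, it puts half of its mass on transitions that never occur.

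## I. Introduction

Suppose that a camera records pairs of pictures of $N$ identical particles moving under an unknown random law. We would like to know both the law and which particle went where. With the law in hand, linking the pictures is an assignment problem. With the links in hand, estimating the law is a matter of counting. In particle velocimetry, cell tracking and the analysis of anonymized mobility data, neither may be available.

Mascherpa et al. [1] proposed a convex program that estimates a transition matrix from such data, jointly with a transport plan for each pair of pictures. They study duality, uniqueness and computation, and assess the transition matrix numerically. The plans, however, also propose links between particles. The program is derived from a large-population approximation, so it is not clear that these links mean anything. We determine when they are correct.

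Earlier work on aggregate counts [2] and unpaired batches [3], [4] estimates the law rather than the links. The program of [1] also defines the unique information of [5], whose computation and optimizers are studied in [6], [7]. Recovery of the links is known as planted matching [8] or database alignment. For a known law, thresholds have been found for independent edge weights [9], Gaussian displacements [10] and product laws [11], [12]. For an unknown Gaussian law, see [13]. Anonymity research has used coincidence counts to learn a law and then match with it [14], [15]. To our knowledge, no tracking guarantee is known for the estimator of [1].

Our general results cover every transition matrix, with absolute constants, in the limit of many observations. They show that, at any fixed tolerance, ignorance of the law and convex relaxation together cost only a constant factor in the number of trackable particles. The main tool is the dual constraint of [1], which becomes a moment bound on the scalings of individual particles. For random walks on regular graphs we also obtain results with a limited number of observations.

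Section II recalls the estimator. Section III identifies the tracked particles and makes the comparison with an oracle. Section IV gives the optimal error exponents. Section V treats product chains and random walks, and Section VI concludes.

## II. Background

### A. Notation

We write $[n]=\{1,\dots,n\}$, $\log_+=\max(\log,0)$ and $\mathcal D(M|X)=\sum M\log(M/X)$. Total variation distance is denoted by $\mathrm{TV}$. We use the bound $s!\ge(s/e)^s$, and the fact that the permanent of a nonnegative matrix is at most the product of its row sums. The Donsker–Varadhan inequality states that $\mathbb E_QF\le\mathcal D(Q|Q')+\log\mathbb E_{Q'}e^F$ for probability distributions $Q,Q'$.

### B. The estimator and its dual

Given count vectors $\mu_t,\nu_t\in\mathbb N^n$ of total $N$, for $t\in[T]$, the estimator solves

$$
\min_{M_t\ge0}\ \sum_t\mathcal D(M_t|\bar M)\quad\text{subject to}\quad M_t\mathbf 1=\mu_t,\quad M_t^\top\mathbf 1=\nu_t,\quad \bar M=\sum_tM_t. \tag{1}
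$$

The estimate $\hat A$ is obtained by normalizing the rows of $\bar M$. By [1, Sec. III-B], applied after deleting the rows and columns that are forced to vanish, every optimal solution satisfies

$$
M_t(i,j)=\bar M(i,j)u_t(i)v_t(j),\qquad \sum_tu_t(i)v_t(j)\le1, \tag{2}
$$

for some $u_t,v_t\ge0$ with the same supports as $\mu_t,\nu_t$. Our results hold for any choice of optimal solution.

## III. Problem formulation, optimality conditions and tracking

Let $A$ be a transition matrix and $\pi>0$ a distribution with $\sigma=A^\top\pi>0$. Set

$$
P(i,j)=\pi(i)A(i,j),\qquad p(i,j)=\frac{P(i,j)}{\pi(i)\sigma(j)}.
$$

Thus $p(i,j)/N$ is the transition probability $A(i,j)$ divided by the mean occupancy $N\sigma(j)$ of the destination.

**Assumption 1.** Each *frame* $t$ consists of $N\ge2$ independent pairs $(x_{ta},y_{ta})\sim P$, called particles. Only the counts $\mu_t$ of the $x_{ta}$ and $\nu_t$ of the $y_{ta}$ are observed. The frames are either independent, or consecutive steps of $N$ independent stationary trajectories of an irreducible aperiodic chain.

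In both cases the empirical distribution of the frames converges almost surely. Limits as $T\to\infty$ are taken on this event.

We suppress the frame index and write $\operatorname{av}\xi_a=(TN)^{-1}\sum_{t,a}\xi_{ta}$. For a function $q$ on $[n]^2$, let $q_{ab}=q(x_a,y_b)$ and $q_a=q_{aa}$.

A *soft matching* $S$ consists of one doubly stochastic $N\times N$ matrix per frame. Feasible plans lift to the soft matching

$$
S_{ab}=\frac{M_t(x_a,y_b)}{\mu_t(x_a)\nu_t(y_b)}.
$$

The *tracking error* and the transition law of $S$ are

$$
\varepsilon(S)=\operatorname{av}(1-S_{aa}),\qquad P_S(i,j)=\operatorname{av}\sum_bS_{ab}\mathbf 1\{x_a=i,\,y_b=j\}.
$$

Put $p_S(i,j)=P_S(i,j)/(\pi(i)\sigma(j))$. For the lift of a solution of (1) we write $\hat S,\hat\varepsilon,\hat P,\hat p$.

Let $M_t^0$ be the true plans and $P^0=\sum_tM_t^0/(TN)$. For a lift, $\varepsilon(S)$ exceeds $\sum_t\|M_t-M_t^0\|_1/(2TN)$ by at most the fraction of particles that share a state. Also, $\mathrm{TV}(P_S,P^0)\le\varepsilon(S)$, and these two laws have the same marginals. The row normalization $\tilde A$ of $P_S$ therefore satisfies

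$$
\ell(\tilde A):=\tfrac12\sum_{i,j}\pi(i)|\tilde A(i,j)-A(i,j)|\le\varepsilon(S)+2\,\mathrm{TV}(P^0,P). \tag{3}
$$

### A. Optimality conditions for particles

**Lemma 1.** There are positive numbers $f_a,g_a$, with a common mean $Z$ within each frame, such that

$$
\hat S_{ab}=\frac{\hat p_{ab}f_ag_b}{N},\qquad \operatorname{av}Z^2\le1,\qquad \operatorname{av}\big[f_ag_a\mathbf 1\{x_a=i,\,y_a=j\}\big]\le N\pi(i)\sigma(j).
$$

*Proof.* Let $f_a=c_tN\sqrt T\,(\pi u_t/\mu_t)(x_a)$ and $g_b=c_t^{-1}N\sqrt T\,(\sigma v_t/\nu_t)(y_b)$, where $c_t$ equalizes the two means. Then (2) gives the first identity, and also

$$
\frac1{TN^2}\sum_{t,a,b}f_ag_b\mathbf 1\{x_a=i,\,y_b=j\}\le\pi(i)\sigma(j).
$$

Summing over $(i,j)$ gives the second claim. Keeping only $a=b$ gives the third. ∎

The next lemma compares $\hat S$ with a competitor. For $q\ge0$ with $\sum\pi(i)\sigma(j)q(i,j)=1$, and positive frame-dependent weights $h_{ab}$, define

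$$
G(S,q)=\operatorname{av}\sum_bS_{ab}\log\frac{q_{ab}}{NS_{ab}},\qquad s_h(i,j)=\frac{\operatorname{av}\sum_bh_{ab}\mathbf 1\{x_a=i,\,y_b=j\}}{N\pi(i)\sigma(j)}.
$$

**Lemma 2.** For every soft matching $S$,

$$
G(S,q)+\operatorname{av}\sum_b\hat S_{ab}\log h_{ab}\le\sum_{i,j}\hat P(i,j)\big(s_h(i,j)-1\big). \tag{4}
$$

*Proof.* The difference $G(S,p_S)-G(S,q)$ is a Kullback–Leibler divergence, hence nonnegative. Let $M_t$ be the plans obtained by summing $S$ over pairs with given states. The log-sum inequality gives

$$
TN\,G(S,p_S)\le c-\sum_t\mathcal D(M_t|\bar M),
$$

where $c$ does not depend on $S$, with equality for lifts. Thus $G(S,q)\le G(\hat S,\hat p)$. Jensen's inequality, applied to the triples $(t,a,b)$ with given states $(i,j)$, yields

$$
G(\hat S,\hat p)+\operatorname{av}\sum_b\hat S_{ab}\log h_{ab}\le\sum\hat P\log s_h .
$$

Finally, $\log s\le s-1$. ∎

Our weights will be functions of a single frame that respect relabeling of the particles. The mean of $s_h$ is then

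$$
\bar s_h(i,j)=\frac{p(i,j)}N\,\mathbb E[h_{11}\mid x_1=i,y_1=j]+\frac{N-1}N\,\mathbb E[h_{12}\mid x_1=i,y_2=j]. \tag{5}
$$

### B. Which particles are tracked

**Proposition 1.** Under Assumption 1, almost surely, for every $K>1$,

$$
\limsup_{T\to\infty}\operatorname{av}\big[(1-\hat S_{aa})\mathbf 1\{p_a\ge KN\}\big]\le3K^{-1/5},
$$

$$
\limsup_{T\to\infty}\operatorname{av}\big[\hat S_{aa}\mathbf 1\{p_a\le N/K\}\big]\le K^{-1/3}.
$$

*Proof.* Lemma 1 gives

$$
\operatorname{av}\big[f_ag_a\mathbf 1\{p_a\ge KN\}\big]\le N\sum_{p(i,j)\ge KN}\pi(i)\sigma(j)\le\frac1K.
$$

For $\tau>0$, the particles with $p_a\ge KN$ and $\min(f_a,g_a)>\tau$ therefore form a fraction at most $1/(K\tau^2)$.

To treat the particles with $f_a\le\tau$, put $c_b=N^{-1}\sum_{a\ne b}\hat p_{ab}$. In each frame,

$$
\sum_{a:f_a\le\tau}(1-\hat S_{aa})=\sum_b\ \sum_{a\ne b:\,f_a\le\tau}\hat S_{ab}\le\sum_b\min(1,\tau g_bc_b)\le\sqrt\tau\sum_b\sqrt{g_bc_b}.
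$$

The empirical law of $(x_a,y_b)$, $a\ne b$, converges to $\pi\otimes\sigma$. Hence $\operatorname{av}c_b\to(N-1)/N$, however $\hat p$ depends on the data. Also $\operatorname{av}g_b=\operatorname{av}Z\le1$. By Cauchy–Schwarz, these particles eventually contribute at most $\sqrt\tau$. Exchanging rows and columns gives the same bound for $g_a\le\tau$. The first claim follows with $\tau=K^{-2/5}$.

If $p_a\le N/K$, then

$$
\hat S_{aa}\le\hat S_{aa}^{1/3}\le K^{-1/3}\big(f_ag_a\hat p_a/p_a\big)^{1/3}.
$$

Each of $f_a$, $g_a$ and $\hat p_a/p_a$ has average at most $1+o(1)$. Hölder's inequality gives the second claim. ∎

### C. Comparison with an oracle

An *oracle* is any rule that computes feasible plans from the counts, $\pi$ and $A$. Given the counts of one frame, its particles are independent of all other counts. The other frames thus serve an oracle only as a source of randomness. Let $\varepsilon^*(N)$ be the least expected tracking error of an oracle.

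**Proposition 2.** For $K>1$, the soft matching of any oracle satisfies

$$
\mathbb E\operatorname{av}\big[S_{aa}\mathbf 1\{p_a\le N/K\}\big]\le\frac3{\log K}.
$$

*Proof.* Consider one frame. Reveal the list $(x_a)$ and the shuffled list $y'_{\rho(a)}=y_a$, where $\rho$ is a uniform permutation. Sampling from each row of the lifted plan gives a guess of $\rho(a)$ that is correct with probability $S_{aa}$. By conditioning on the auxiliary randomness, we may assume that the guesses are functions of the two lists.

Let $m=P\{p\le N/K\}$, which we may assume positive. Let $F=\{a:p_a\le N/K\}$, and let $H$ count the correct guesses in $F$. Reveal also $F$ and the restriction of $\rho$ to its complement. The posterior of $\rho|_F$ is then proportional to $\prod_{a\in F}W_{a\rho(a)}$, where

$$
W_{ab}=p(x_a,y'_b)\,\mathbf 1\{p(x_a,y'_b)\le N/K\},\qquad a\in F,\ b\in\rho(F).
$$

Form $W'$ by multiplying the guessed entries by $K$. The posterior mean of $K^H$ is $\operatorname{per}W'/\operatorname{per}W$. By Jensen's inequality,

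$$
(\log K)\,\mathbb EH\le\mathbb E\log\operatorname{per}W'-\mathbb E\log\operatorname{per}W .
$$

Row $a$ of $W'$ sums to at most $2N+\sum_{b\ne a}p_{ab}$. Given particle $a$, this has mean at most $3N$. Hence $\mathbb E\log\operatorname{per}W'\le Nm\log(3N)$.

Given $F$ and $\rho(F)$, with $|F|=s$, the two sublists have density $\operatorname{per}W/(s!\,m^s)$ with respect to $\pi^{\otimes s}\otimes\sigma^{\otimes s}$. The logarithm of this density has nonnegative mean. By convexity,

$$
\mathbb E\log\operatorname{per}W\ge\mathbb E\big[|F|\log(m|F|/e)\big]\ge Nm\log(Nm^2/e).
$$

Therefore $(\log K)\,\mathbb EH/N\le m\log(3e/m^2)<3$. ∎

**Corollary 1 (Oracle comparison).** Under Assumption 1, for every integer $K\ge2$, the estimator with $N$ particles satisfies, almost surely,

$$
\limsup_{T\to\infty}\hat\varepsilon\le\varepsilon^*(KN)+\frac{18}{\log K}.
$$

*Proof.* Let $m=P\{p\le\sqrt K N\}$. Proposition 1 bounds the left side by $m+3K^{-1/10}\le m+12/\log K$. Proposition 2 gives $\varepsilon^*(KN)\ge m-6/\log K$. ∎

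## IV. Error bounds and their sharpness

Proposition 1 suggests the *crowding index*

$$
\eta=\mathbb E_P\min(1,N/p).
$$

The next result shows that the tracking error is small if and only if $\eta$ is small.

**Proposition 3.** Under Assumption 1, almost surely,

$$
2^{-27}\eta^9\le\liminf_{T\to\infty}\hat\varepsilon\le\limsup_{T\to\infty}\hat\varepsilon\le5\eta\log(e/\eta).
$$

*Proof.* **Upper bound.** Put $z_a=\min(1,N/p_a)$ and $h_{ab}=\sqrt{z_az_b}\,e^{\mathbf 1\{a\ne b\}}$. The second term in (4) equals $\operatorname{av}\log z_a+\hat\varepsilon$.

Let $\beta(i)$ and $\beta'(j)$ be the conditional means of $\sqrt{z_1}$ given $x_1=i$ and $y_1=j$, respectively. By (5), $\bar s_h(i,j)\le1+e\beta(i)\beta'(j)$. The marginals of $\hat P$ converge to $\pi$ and $\sigma$, so Cauchy–Schwarz bounds the right side of (4) by $e\eta+o(1)$.

Let $m=P\{p\le N\}\le\eta$ and $q=p\mathbf 1\{p>N\}+m$. Let $S$ match correctly all particles with $p_a>N$, and match the remaining $B$ particles of each frame uniformly among themselves. Since $\mathbb EB=Nm$, convexity gives

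$$
G(S,q)+\operatorname{av}\log z_a\ge\operatorname{av}\Big[\frac BN\log\frac{mB}N\Big]\ge2m\log m-o(1).
$$

Now (4) yields $\limsup\hat\varepsilon\le e\eta+2m\log(1/m)\le5\eta\log(e/\eta)$.

**Lower bound.** We find many pairs of particles between which Lemma 1 forces mass to leak. Pass to a subsequence on which $\hat\varepsilon\to\varepsilon$. Fix $z\in(0,1]$, let $Q=\{p\le N/z\}$, and suppose that $m=P(Q)>0$. Set $w_{ab}=zp_{ab}/N$ if $a\ne b$ and $p_a,p_b,p_{ab}\le N/z$. Otherwise set $w_{ab}=0$. Note that $w_{ab}\le1$.

Let $\gamma(i)$ and $\gamma'(j)$ be the conditional $P$-probabilities of $Q$ given the initial and the final state. Two applications of Jensen's inequality give a Blakley–Roy type bound [16]:

$$
\sum_QP(i,j)\gamma(i)\gamma'(j)\ge m\exp\Big(\frac{\sum\pi\gamma\log\gamma+\sum\sigma\gamma'\log\gamma'}m\Big)\ge m^3 .
$$

Hence $\mathbb E\sum_bw_{ab}\ge zm^3/2$. We now prune the weights twice.

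First delete $(a,b)$ if $\sum_{c\ne b}w_{ac}>4$ or $\sum_{c\ne a}w_{cb}>4$. Given particles $a$ and $b$, both sums have mean at most one. At least half of the expected weight therefore survives, and all row and column sums are now at most five.

Next delete the rows and columns of particles with $\hat S_{aa}<1/2$ or $\hat p_a>2p_a$. Delete also the pairs with $\hat p_{ab}<p_{ab}/2$. Since $\mathrm{TV}(\hat P,P)\le\varepsilon+o(1)$, these particles form a fraction at most $3\varepsilon+o(1)$. These pairs carry average weight at most $P\{\hat p<p/2\}+o(1)\le2\varepsilon+o(1)$. The surviving weight $W=N^{-1}\sum_{a,b}w_{ab}$ of a frame thus satisfies

$$
\operatorname{av}W\ge zm^3/4-32\varepsilon-o(1). \tag{6}
$$

For a surviving pair, Lemma 1 gives

$$
\hat S_{ab}f_bg_a=\frac{N\hat p_{ab}\hat S_{aa}\hat S_{bb}}{\hat p_a\hat p_b}\ge\frac z{32}w_{ab}.
$$

Thus $(z/32)w_{ab}^3\le\hat S_{ab}(w_{ab}f_b)(w_{ab}g_a)$. Hölder's inequality gives $zW^3\le800\,\varepsilon_tZ^2$, where $\varepsilon_t$ is the tracking error in frame $t$. Take square roots, average over frames, and use Cauchy–Schwarz with $\operatorname{av}Z^2\le1$. This yields

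$$
z(\operatorname{av}W)^3\le800\,\hat\varepsilon.
$$

By (6), either $\varepsilon\ge zm^3/256$ or $800\varepsilon\ge z(zm^3/8)^3$. In both cases $\varepsilon\ge2^{-19}z^4m^9$. Consequently,

$$
\eta=\int_0^1P\{p\le N/z\}\,dz\le(2^{19}\varepsilon)^{1/9}\int_0^1z^{-4/9}\,dz\le(2^{27}\varepsilon)^{1/9}.\qquad∎
$$

**Proposition 4.** Both exponents are optimal. With independent frames, there are examples with arbitrarily small $\eta$ and $\liminf\hat\varepsilon\ge\eta/4$. There are also examples with arbitrarily small $\eta$ and $\limsup\hat\varepsilon\le C\eta^9$, for an absolute constant $C$.

*Proof.* Take $\pi$ uniform. For the first claim, let $N=2$ and let $A$ consist of $L\ge2$ equal uniform diagonal blocks, so that $\eta=2/L$. With probability $1/L$, both particles lie in one block. Exchanging their endpoints then preserves both the probability of the frame and its counts. By strict convexity of $\mathcal D(\cdot|\bar M)$, equal counts receive equal plans. The error on these frames therefore averages to $1/2$.

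For the second claim, fix a small $\theta>0$ and put $\lambda=\theta^2$. The states are the nonzero vectors of $\mathbb F_L^r$, with $L$ prime. A particle at $i$ stays with probability $1-\theta$, and otherwise moves to a uniform $j$ with $i\cdot j=1$. Take $N=\lfloor\theta L\rfloor$. Below, $o(1)$ refers to the limits $T\to\infty$, $r\to\infty$, $L\to\infty$, in this order.

Call $a$ a *jumper* if $y_a\ne x_a$. The ratio $N/p_a$ tends to one for jumpers and to zero for the other particles, so $\eta\to\theta$. Draw an arc $a\to b$ between distinct jumpers if $x_a\cdot y_b=1$.

As $r\to\infty$, the $x_a$ are linearly independent with probability tending to one. The arcs therefore become independent, each with probability $1/L$. This remains true for the arcs other than $1\to2$ after conditioning on $x_1=i$, $y_2=j$, uniformly in $i,j$. Without that arc, the components of jumpers 1 and 2 converge, as $L\to\infty$, to independent branching trees with Poisson$(\lambda)$ offspring in each direction. For $m\le3$, these trees have at least $m$ arcs in total with probability $O(\lambda^m)$.

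Let $R_m=c\lambda^{m-4}$, where $c$ is a small absolute constant and $\lambda<c$. On each component that is a tree with $m\in\{1,2,3\}$ arcs, assign heights $H_a$ that increase by one along each arc and satisfy $\max H=-\min H\le m/2$. Put $\phi_a=R_m^{H_a}$ there, and $\phi_a=1$ elsewhere. Let $\xi=1/n$ in frames where $x_a=y_b$ for some $a\ne b$, and $\xi=1$ otherwise. Such frames have probability at most $N^2/n$, so $\mathbb E\log\xi=o(1)$.

Apply (4) to the identity matching, with $q=p$ and

$$
h_{ab}=\xi\,\frac N{\sqrt{p_ap_b}}\,\frac{\phi_a}{\phi_b}\,e^{\mathbf 1\{a\ne b\}}.
$$

The terms $\log\phi$ cancel because $\hat S$ is doubly stochastic. We obtain $\hat\varepsilon\le\sum\hat P(\bar s_h-1)+o(1)$.

If $i=j$, the factor $\xi$ gives $\bar s_h(i,j)\le1+o(1)$. If $i\ne j$, the last term of (5) is negligible unless both particles are jumpers, which has probability $\lambda+o(1)$. There are two cases:

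- If $i\cdot j\ne1$, the limit of $\bar s_h(i,j)$ is at most $e\lambda\big(1+\sum_{m=1}^3O(\lambda^m)R_m^{m/2}\big)^2=O(c)$. Fix $c$ so that this is below one.
- If $i\cdot j=1$, the limit is at most $1+e\lambda\big(\sum_{m=1}^3O(\lambda^{m-1})/R_m+O(\lambda^3)\big)=1+O(\lambda^4)$.

Since $\hat P\{i\ne j\}\le\theta+\hat\varepsilon+o(1)$, we get $\hat\varepsilon\le O(\theta^8)(\theta+\hat\varepsilon)+o(1)$. For small $\theta$, this proves the claim. ∎

**Remark 1.** The additive term in Corollary 1 cannot be dropped. In the last example, let $K\theta^2<1$ and give the oracle $KN$ particles. It recognizes the jumpers, and any admissible matching of them errs only on directed cycles. These contain at most $\sum_m(K\lambda)^m=O(1)$ particles in expectation. Thus $\varepsilon^*(KN)\to0$, whereas Proposition 3 keeps $\hat\varepsilon$ away from zero.

## V. Applications

### A. Particles with many attributes

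Let each particle carry $r$ independent attributes, so that its law is $P^{\otimes r}$. Let $J$ and $V>0$ be the mean and variance of $\log p$ for one attribute. For a known law, the first-order threshold $\log N=rJ$ is familiar from database alignment [11]. The estimator matches the oracle even inside the critical window.

**Corollary 2.** Suppose that $\log N=rJ+s\sqrt{rV}+o(\sqrt r)$. As $r\to\infty$, the quantities $\liminf_T\hat\varepsilon$, $\limsup_T\hat\varepsilon$ and $\varepsilon^*(N)$ all tend to $\Phi(s)$, where $\Phi$ is the standard normal distribution function.

*Proof.* For fixed $K$, the central limit theorem gives $\mathbb P(p_a\le K^{\pm1}N)\to\Phi(s)$. Apply Propositions 1 and 2 and let $K\to\infty$, noting that the estimator is itself available to an oracle. ∎

### B. Dilute random walks

We now let $n$, $N$ and $T$ vary together.

**Assumption 2.** The frames are independent, $\pi$ is uniform and $2\le N\le n$. Moreover $A=\mathbf 1_E/d$, where $E\subset[n]^2$ has $d$ elements in each row and column.

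Put $L=n/d$, $\lambda=N/L$ and $k=TN/(nd)$. Then $\eta=\min(1,\lambda)$, and each edge is traversed $k$ times on average. In particular, $\mathbb E\,\mathrm{TV}(P^0,P)\le k^{-1/2}$. For $U_t=\mu_t(i)\nu_t(j)$ we have

$$
\mathbb EU_t=\frac kT\Big(\mathbf 1_E(i,j)+\frac{N-1}L\Big),\qquad\mathbb EU_t^2\le10\,\mathbb EU_t. \tag{7}
$$

To see the inequality, expand one factor $U_t$ over pairs $(a,b)$. Given $x_a=i$ and $y_b=j$, the other factor is at most $(2+\mu')(2+\nu')$, where $\mu',\nu'$ count the remaining particles. This has mean at most 10.

**Proposition 5 (All or nothing).** Under Assumption 2, let $\lambda\to0$ and $k\to\infty$. Fix $\delta\in(0,1)$ and set

$$
T^*=\frac{nd\log(n/d)}{N\log(1/\lambda)}.
$$

(a) If $T\ge(1+\delta)T^*$, then $\mathbb E\hat\varepsilon\to0$ and $\mathbb E\ell(\hat A)\to0$, uniformly in $E$.

(b) If $T\le(1-\delta)T^*$ and $d$ divides $n$, there is a distribution of $E$ under which every rule based on the counts has $\mathbb E\varepsilon\to1$ and $\mathbb E\ell\to1$.

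*Proof.* (a) For each $(i,j)$, let $U=\sum_tU_t$ and $C=\#\{t:U_t>0\}$. Both $\bar M$ and $C$ are at most $U$. Since entropy is at most the logarithm of the support size,

$$
-\sum_t\mathcal D(M_t|\bar M)\le\sum_{i,j}\bar M\log C.
$$

For the true plans, Jensen's inequality shows that the left side is at least $TN\log k-R$, where $R=\sum_{t,i,j}M_t^0(M_t^0-1)$. Note that $\mathbb ER\le TN\lambda$.

Fix $\gamma>0$ with $e^\gamma<1+\delta$, and put $k'=e^{-\gamma}k$. Optimality gives

$$
\gamma\,TN\hat P(E^c)\le R+\sum_EU\log_+(U/k)+\sum_{E^c}U\log_+(C/k').
$$

On $E$, (7) shows that $U/k\to1$ in $L^2$. The first sum therefore has mean $o(TN)$.

Off $E$, the variable $C$ is binomial and $\mathbb EC\le\mathbb EU\le k\lambda$, so $\mathbb E\lambda^{-C}\le e^k$. Eventually $\log_+(x/k')\le\lambda^{k'-x}$ for all $x\ge0$. Removing frame $t$ lowers $C$ by at most one and makes it independent of $U_t$. Hence

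$$
\mathbb E[U\log_+(C/k')]\le\mathbb EU\cdot\mathbb E\lambda^{k'-1-C}\le k\lambda^{k'}e^k.
$$

The second sum has mean at most $TN\,L\lambda^{k'}e^k$. This is $o(TN)$, because $k\log(1/\lambda)\ge(1+\delta)\log L$. Thus $\mathbb E\hat P(E^c)\to0$.

The remaining tracking error comes from triples $(t,a,b)$ with $a\ne b$ and $(x_a,y_b)\in E$. Their expected number is at most $TN\lambda$. So $\mathbb E\hat\varepsilon\to0$, and (3) completes the proof of (a).

(b) We deduce "nothing" from "all", following an idea of [17]. Divide $[n]^2$ into $d^2$ blocks of size $L\times L$, and let $E$ consist of an independent uniform perfect matching in each block. Write $O_t=(\mu_t,\nu_t)$ and $\Lambda=N\log(1/\lambda)$.

For a stochastic matrix $\tilde A$, put $w=\min(1,d\tilde A)$ entrywise. Its row sums are at most $d$, and $\sum_Ew=nd(1-\ell(\tilde A))$. For fixed $w$, the inequality $L^w\le1+Lw$ gives

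$$
\mathbb E\,L^{\sum_Ew}=\prod_{\text{blocks}}\frac{\operatorname{per}(L^{w(i,j)})}{L!}\le\exp\Big(d^2L+\sum_{i,j}w(i,j)\Big)\le e^{2nd}.
$$

Fix $\delta'>0$ and let $T'=\lceil(1+\delta')T^*\rceil$. Apply Donsker–Varadhan to the joint law of $E$ and $T'$ frames, with $w$ computed from $\hat A$. By (a), the mutual information satisfies

$$
I(E;O_1,\dots,O_{T'})\ge(1-o(1))\,nd\log L=(1-o(1))\,T^*\Lambda. \tag{8}
$$

Let $Q$ be the law of the counts when all $2N$ states are independent and uniform. Then

$$
I(E;O_t\mid O_{<t})=\mathbb E\,\mathcal D\big(\mathrm{law}(O_t\mid E)\,\big|\,Q\big)-\mathbb E\,\mathcal D\big(\mathrm{law}(O_t\mid O_{<t})\,\big|\,Q\big).
$$

The first term equals $\mathbb E\log(\operatorname{per}(p_{ab})/N!)$. Each row sum has mean at most $L(1+\lambda)$, so this term is at most $\Lambda+2N$. The second term is nonnegative.

Now let $\tilde A$ be any estimate from $T$ frames, with associated matrix $w$, and put $\omega=1-\mathbb E\ell(\tilde A)$. In a frame $t>T$, consider the following function of the counts:

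$$
F=\log(1/\lambda)\sum_b\min\Big(1,\sum_aw(x_a,y_b)\Big).
$$

Keeping only $a=b$ shows that $\mathbb EF\ge\omega\Lambda$. Under $Q$, conditioning on the $x_a$ gives $\mathbb E_Qe^F\le(1+\lambda^{-1}Nd/n)^N=2^N$. By Donsker–Varadhan, the second term is at least $\omega\Lambda-N$ for $t>T$.

Summing over $t\le T'$ and using (8), we find

$$
(1-o(1))T^*\Lambda\le T'(\Lambda+3N)-(T'-T)\omega\Lambda.
$$

Hence $\limsup\omega\le\delta'/\delta$. Since $\delta'$ is arbitrary, $\omega\to0$. The claim about tracking follows from (3). ∎

**Remark 2.** The condition $k\to\infty$ holds at $T\asymp T^*$ exactly when $N=L^{1-o(1)}$, so this is the regime in which the proposition locates a sharp threshold. For bounded $d$ and $\lambda\asymp1/\log n$, part (a) needs only $O(\log^2n)$ frames. By comparison, the uniqueness criterion of [1, Cor. 1] requires $T\ge n$.

### C. Crowded random walks

Beyond the tracking threshold, one might still hope that $\hat A$ is accurate. This fails on graphs with few short cycles, even when most states are empty. Define

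$$
\zeta=d\max_{i,j}(AA^\top A)(i,j).
$$

If the bipartite graph $E$ has no four-cycles, then $\zeta\le2/d$.

**Proposition 6.** Under Assumption 2, suppose that $\lambda\to\infty$, $\zeta\to0$ and $T/(d^2\log n)\to\infty$. Then $\hat P(E)\to1/2$ in probability.

*Proof.* We have $1/L\le\zeta$ and $\lambda\le d$. Hence $1/N=o(1/\lambda)$ and $T/\lambda^2\to\infty$. In particular, frame averages of variables with bounded second moments lie within $o_P(1/\lambda)$ of their means. Put

$$
B_{ab}=\mathbf 1_E(x_a,y_b),\qquad r_a=\lambda^{-1}\sum_bB_{ab}-1,\qquad r'_b=\lambda^{-1}\sum_aB_{ab}-1 .
$$

Then $\mathbb Er_a=(1+o(1))/\lambda$. Given at most three particles including $a$, the row sum $\sum_bB_{ab}$ is a bounded constant plus a Binomial$(N-O(1),1/L)$ variable. Under such conditioning, uniformly,

$$
\mathbb Er_a=O(\lambda^{-1}),\quad\mathbb Er_a^2=\frac{1+o(1)}\lambda,\quad\mathbb Er_a^4=O(\lambda^{-2}),\quad\mathbb P(|r_a|>\tfrac12)=O(e^{-c\lambda}). \tag{9}
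$$

The same holds for $r'_b$. Given particles $a,b$, any other particle $a'$ satisfies $\mathbb E[B_{aa'}B_{a'b}]\le\zeta/L$. The conditional mean of $r_ar'_b$ is therefore $o(1/\lambda)$.

**The competitor.** Let $q=(1+p)/2$ and $\alpha_a=(1-r_a/2)\mathbf 1\{|r_a|\le1/2\}$, with $\alpha'_b$ defined likewise. The matrix $B_{ab}\alpha_a\alpha'_b/(2\lambda)$ has row and column sums at most $45/64$. Write these sums as $1-\delta_a/2$ and $1-\delta'_b/2$. Let $\bar\delta$ be the common mean of $\delta$ and $\delta'$ in the frame. Then

$$
S_{ab}=\frac{B_{ab}\alpha_a\alpha'_b}{2\lambda}+\frac{\delta_a\delta'_b}{2N\bar\delta}
$$

is doubly stochastic. Let $\varphi(y)=y\log y-y+1$. Apply the log-sum inequality to the two summands, using $q_{ab}/N=B_{ab}/(2\lambda)+1/(2N)$. After dropping a term $\varphi(\bar\delta)/2\ge0$, we obtain

$$
G(S,q)\ge\frac12\operatorname{av}\Big[r_a-\frac1\lambda\sum_bB_{ab}\varphi(\alpha_a\alpha'_b)-\varphi(\delta_a)-\varphi(\delta'_a)\Big]. \tag{10}
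$$

To estimate $\delta_a$, put $\Delta_a=\lambda^{-1}\sum_bB_{ab}r'_b$. Given particles $a,b,b'$, the mean of $r'_br'_{b'}$ is at most

$$
(d/\lambda)(A^\top A)(y_b,y_{b'})+O(\lambda^{-2}).
$$

For distinct $a,b,b'$, conditioning on $B_{ab'}=1$ gives $y_{b'}$ the law $A(x_a,\cdot)$. The first term then averages to at most $\zeta/\lambda$. Coinciding indices contribute $O(\lambda^{-2})$ to $\mathbb E\Delta_a^2$. Thus $\mathbb E\Delta_a^2=o(1/\lambda)$.

By the same expansion and (9), truncation changes $\delta_a$ by an exponentially small amount in $L^2$. Up to this error,

$$
\delta_a=1-r_a/2+r_a^2/2+\alpha_a\Delta_a/2.
$$

So $\delta_a=1-r_a/2$ up to $o(\lambda^{-1/2})$ in $L^2$. Given particles $a,b$, we have $\alpha_a\alpha'_b=1-(r_a+r'_b)/2$ to the same accuracy. Both $\delta_a$ and $\alpha_a\alpha'_b$ are bounded, and $\varphi(y)\le(y-1)^2/2+|y-1|^3$. By (9), the cubic terms have mean $o(1/\lambda)$. It follows that

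$$
\mathbb E\varphi(\delta_a)\le\frac{1+o(1)}{8\lambda},\qquad\mathbb E[\varphi(\alpha_a\alpha'_b)\mid\text{particles }a,b]\le\frac{1+o(1)}{4\lambda}.
$$

The first bound also holds for $\delta'_a$. Now (10) gives $\lambda G(S,q)\ge1/4-o_P(1)$.

**The weights.** Fix $\kappa\in[0,1]$ and let

$$
h_{ab}=\chi_a\chi'_b\,e^{-\kappa(r_a+r'_b)},\qquad\chi_a=\min\Big(1,\frac{\sqrt\lambda}{\mu_t(x_a)}\Big),\qquad\chi'_b=\min\Big(1,\frac{\sqrt\lambda}{\nu_t(y_b)}\Big).
$$

Since $N\le n$, we have $\mathbb E\log(1/\chi_a)\le\mathbb E\mu_t(x_a)^4/\lambda^2=O(\lambda^{-2})$, and likewise for $\chi'_b$. The second term of (4) is therefore $(-2\kappa+o_P(1))/\lambda$.

Given $x_1=i$ and $y_2=j$,

$$
\lambda(r_1+r'_2+2)=2+2\,\mathbf 1_E(i,j)+\sum_{a\ge3}Y_a,
$$

where the $Y_a\ge0$ are independent, $\mathbb EY_a=2/L$ and $\mathbb EY_a^2\le2(1+\zeta)/L$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$
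\mathbb E[h_{12}\mid x_1=i,y_2=j]\le1+\frac{\kappa^2-2\kappa-2\kappa\mathbf 1_E(i,j)+o(1)}\lambda .
$$

Similarly, the conditional mean of $h_{11}$ is at most $1+O(1/\lambda)$. By (5), uniformly in $i,j$,

$$
\lambda(\bar s_h(i,j)-1)\le\kappa^2-2\kappa+(1-2\kappa)\mathbf 1_E(i,j)+o(1).
$$

Each $s_h(i,j)$ is an average of $T$ independent variables, each at most $e^2(d/\lambda)^2\min(\lambda,U_t)$. They are bounded by $e^2d^2/\lambda$, and by (7) their second moments are $O(d^2/\lambda^2)$. For fixed $\tau\in(0,1)$, Bernstein's inequality gives

$$
\mathbb P\big(\max_{i,j}(s_h-\bar s_h)>\tau/\lambda\big)\le n^2e^{-c\tau^2T/d^2}\to0.
$$

Inserting these estimates in (4) yields

$$
\tfrac14\le\kappa^2+(1-2\kappa)\hat P(E)+o_P(1).
$$

Taking $\kappa=1/2\pm\tau$ gives $|\hat P(E)-1/2|\le\tau/2+o_P(1)$ for every small $\tau>0$. ∎

## VI. Conclusions

Given enough observations, the plans of [1] follow a particle when the probability of its move is large compared with the mean occupancy of its destination. They lose it when that ratio is small, and so does any oracle. For random walks on regular graphs with few short cycles, the same boundary separates an accurate transition matrix from one with half of its mass misplaced.

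Our results for arbitrary chains take $T\to\infty$ first. The bounds on the number of observations cover only regular graphs and independent frames, and extending them to sequential data remains open. We also do not know whether the logarithm in Proposition 3 can be removed, or what the optimal additive term in Corollary 1 is.
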